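\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sech}{sech}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\MSEI}{\mathrm{MSE}_{\text{IF-TEM}}}
\newcommand{\MSEC}{\mathrm{MSE}_{\text{classic}}}

\begin{document}
\title{An Unbounded Quantization Gain for Time Encoding of\\ Positive Poisson Streams with a Hyperbolic Secant Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares an integrate-and-fire time encoding machine (IF-TEM) with a classical analog-to-digital converter (ADC) at equal bit rates, on infinite streams of positive Diracs observed through a $\sech^2$ kernel. One fixed IF-TEM is shown to determine every such stream that obeys a mild growth condition and has amplitudes at least twice the firing threshold. No separation is needed, and the factor two is sharp. For Poisson arrivals with uniformly distributed amplitudes above this level, the optimal mean squared error (MSE) of the running integral of the stream is $2^{-N/2+o(N)}$ with $N$ bits per firing. It is attained by convex feasibility. If the amplitude range extends below this level, the exponent drops to zero. A classical ADC behind the same kernel and any fixed stable rational filter has MSE at least $\exp(-C\sqrt B\log^{3/2}B)$ at $B$ bits per unit time, for every sampling rate, every signal-independent choice of quantization thresholds, and every decoder. With equally many samples and bits, the gain of time encoding is therefore asymptotically $1.505N$ dB.
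\end{abstract}
\begin{IEEEkeywords}
Time encoding machine, integrate-and-fire, quantization, finite rate of innovation, Poisson process, super-resolution
\end{IEEEkeywords}

\section{Introduction}

A classical ADC measures a signal at times fixed in advance. An IF-TEM integrates the signal and records when the integral reaches a threshold, so the signal decides where it is measured. Time encoding is usually motivated by its simple, low-power circuitry. Since firing times must be quantized before they are stored, it is natural to ask whether time encoding also makes better use of a given number of bits.

For bandlimited signals, Lazar and T\'oth \cite{LT} obtained matching error bounds for time quantization and for amplitude quantization of nonuniform samples. Naaman, Bernardo, Cohen and Eldar \cite{NBCE} compared the quantized IF-TEM with a uniform ADC and reported gains of 5--8 dB. For finite-rate-of-innovation (FRI) signals \cite{VMB}, they observed that more pulses bring the firings closer together. Their evidence for an MSE gain in this case is numerical, and they left the error analysis open. Later work adapts the quantizer or the bias \cite{TNEC,OC}, or carries the bandlimited bound to shift-invariant spaces \cite{NKE}. To establish an advantage one also needs a lower bound for the ADC that holds for every decoder. A constant-factor advantage of event-driven sampling is known for causal coding of the Wiener process, when event times are conveyed at no cost \cite{GK}.

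Perfect recovery of FRI signals from unquantized firing times is known for separated pulses and for bursts of bounded size \cite{AD}, and for periodic streams with a known number of pulses \cite{KRS,NME}. Closest to our setting, Hilton, Alexandru and Dragotti \cite{HAD} recover $L$ Diracs from $3L+1$ firings using a hyperbolic secant kernel. We take this type of kernel, and the rational structure that comes with it, from their work. These results assume a bound on the number of pulses, locally or in total. They do not cover a Poisson stream, which contains arbitrarily large and arbitrarily tight bursts.

We show that such bursts give time encoding an unbounded advantage. Our results concern positive Diracs and, except for the lower bound in the last item, the kernel $\frac14\sech^2(t/2)$. The MSE is that of the running integral of a Poisson stream with uniformly distributed amplitudes.
\begin{enumerate}
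\item If every amplitude is at least twice the firing threshold, one fixed IF-TEM determines every stream obeying a mild growth condition, with an explicit local bound on the effect of timing errors. The factor two cannot be lowered (Theorems \ref{thm:det} and \ref{thm:exact}).
\item Under this amplitude condition, the optimal MSE with $N$ bits per firing is $2^{-N/2+o(N)}$. Otherwise it is $2^{-o(N)}$ (Theorem \ref{thm:poisson}).
\item Under the same condition, the IF-TEM reaches MSE $D$ with $O(\log(1/D))$ bits per unit time. A classical ADC with a fixed rational prefilter needs at least $(\log(1/D))^{2-o(1)}$, at any sampling rate (Theorem \ref{thm:adc}).
\item To reach MSE $D$ on a unit interval, the IF-TEM decoder reads $O(\sqrt{\log(1/D)})$ firings on average. Signal-independent linear sampling needs at least $(\log(1/D))^{1-o(1)}$ samples, even with arbitrary kernels and no quantization (Theorem \ref{thm:linear}).
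\end{enumerate}

The proofs use several known ideas. Nonnegative certificates with double zeros underlie super-resolution of finitely many positive sources without separation \cite{SRR,ETTTT}. Bounding a distribution function through such certificates goes back to Chebyshev, Markov and Stieltjes \cite{KS}; see \cite{WY} for a quantitative version. Our approximation of the unit step is a discrete analogue of a construction of Holt and Vaaler \cite{HV}. It is also known that $k$ sources at scale $\lambda$ can be confused at noise level $\lambda^{2k-1}$ \cite{DDP,BGY}. The main new step is to build the certificate on sampling points that the pulses themselves generate. This gives a local condition number that is controlled by products over the pulses, and whose moments can be estimated up to the critical order.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:det} treats timing errors for a given stream. Section \ref{sec:mse} derives the MSE for Poisson streams and compares the two samplers, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

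\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{Signal Model}
Let
\[
\sigma(t)=\frac1{1+e^{-t}},\qquad g(t)=\sigma'(t)=\tfrac14\sech^2(t/2).
\]
Then $|g'|\le g$, $g(t)\le e^{-|t|}$ and $\sigma(-|t|)\le 2g(t)$.

\begin{definition}
A function $X:\mathbb R\to\mathbb R$ is \emph{admissible} if it is nondecreasing and right-continuous, and $\int e^{-|\tau|/2}\,dX(\tau)<\infty$. It is a \emph{stream} if
\[
x:=dX=\sum_\ell a_\ell\,\delta_{\tau_\ell}
\]
is a locally finite sum of Diracs with distinct delays $\tau_\ell$ and amplitudes $a_\ell>0$.
\end{definition}

Periodic FRI signals with positive amplitudes are streams. So are signals whose number of pulses per unit time grows polynomially. Both samplers receive the filtered signal $y=x*g\ge0$.

\subsection{IF-TEM vs. Classical Sampler}
An IF-TEM with bias $b>0$, integrator constant $\kappa$ and comparator level $\delta$ fires whenever the integral of $b+y$ has grown by $\theta=\kappa\delta$. We call $\theta$ the firing threshold. The firing times are given by
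\begin{equation}
F(t_n)=n\theta,\qquad F(t)=bt+(X*g)(t),\qquad n\in\mathbb Z .
\label{eq:fire}
\end{equation}
Here $F'=b+y$, and the additive constant in $X$ represents the initial state of the integrator. Since $y\ge0$, we have $0<t_{n+1}-t_n\le\theta/b$, and the bias need not exceed the peak of $y$.

For $N$-bit quantization, put
\[
\Delta=\frac{\theta}{b(2^N-1)},\qquad \hat t_n=\Delta\lceil t_n/\Delta\rceil .
\]
The code consists of $\hat t_0$ and the differences $\hat t_{n+1}-\hat t_n$, each of which takes at most $2^N$ values. Thus the intervals are quantized uniformly, with the rounding residue carried forward. The code is equivalent to the sequence
\begin{equation}
\big(\lfloor F(l\Delta)/\theta\rfloor\big)_{l\in\mathbb Z}.
\label{eq:code}
\end{equation}
Separate rounding of each interval, as in \cite{NBCE}, is treated in Remark \ref{rem:open}.

The classical ADC passes $y$ through a real, causal, stable filter with a proper rational transfer function $H\not\equiv0$. The choice $H=1$ is allowed. The output is sampled on a uniform grid of rate $R$, and each sample is quantized by a partition of $\mathbb R$ into at most $2^N$ intervals, $N\ge1$. The partitions may be nonuniform, may vary between samples, and may be randomly dithered. They do not depend on the signal.

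\subsection{Problem Formulation}
In the \emph{Poisson model}, the delays form a Poisson process of rate $\rho>0$ on $\mathbb R$. The amplitudes are independent and uniform on $[a_-,a_+]$, where $0<a_-<a_+$. The integrator state $F(0)$ is uniform on $[0,\theta)$ and independent of the pulses. The rate of innovation is $2\rho$, and the mean firing rate is
\[
F_R=\frac{b+\rho(a_-+a_+)/2}{\theta}.
\]
With $\theta=a_-/2$, a small bias and a narrow amplitude range, $F_R$ is arbitrarily close to $2\rho$.

Since $x$ consists of Diracs, we measure the error on its running integral $Z(t)=X(t)-X(0)$:
\begin{equation}
\mathrm{MSE}=\EX\int_0^1|\hat Z(t)-Z(t)|^2\,dt .
\label{eq:mse}
\end{equation}
We write $\MSEI$ and $\MSEC$ for the infimum of \eqref{eq:mse} over all decoders that know the model and see the entire infinite code.

A \emph{consistent decoder with window $W$} is a measurable, possibly randomized, rule that returns an admissible $\tilde X$ such that
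\begin{equation}
\tilde F(\hat t_n-\Delta)\le n\theta\le\tilde F(\hat t_n)\qquad\text{whenever }|\hat t_n|\le W+2,
\label{eq:cons}
\end{equation}
where $\tilde F(t)=bt+(\tilde X*g)(t)$. Its estimate is $\hat Z=\tilde X-\tilde X(0)$. Such rules exist: a draw from the conditional law of $X$, given these time stamps, is one. The constraints \eqref{eq:cons} are finitely many linear inequalities on a convex set. They involve neither the number of pulses nor the statistics of the source.

The positive constants $C,c$ may change between occurrences. In Section \ref{sec:det} and Appendix \ref{app:cert} they depend only on $b$ and $\theta$. Elsewhere they may also depend on $\rho$, $a_\pm$ and $H$. Logarithms are natural unless a base is shown.

\section{Quantization Analysis}
\label{sec:det}

\subsection{A Local Error Bound}
For a stream $X$, define
\[
w(t)=\frac1\theta\sum_\ell a_\ell e^{-|t-\tau_\ell|/2},\qquad
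\Lambda(t)=\prod_\ell\coth^2\frac{t-\tau_\ell}{2}.
\]
The function $w$ measures the activity near $t$. We shall often use
\begin{equation}
F'(t)\le b+\theta w(t),\qquad w(t+s)\le e^{|s|/2}w(t).
\label{eq:w}
\end{equation}
If the amplitudes are bounded below, then $\Lambda(t)$ is finite whenever $t$ is not a delay.

\begin{theorem}
\label{thm:det}
There are $C,c,W_0>0$, depending only on $b$ and $\theta$, with the following property. Let $X$ be a stream with $a_\ell\ge2\theta$ for all $\ell$, and let $\tilde X$ be any admissible function. Denote their firing times by $t_n$ and $\tilde t_n$. Let $W\ge W_0$ and $0\le\eta\le1$, and let $t$ be a point that is not a delay of $X$. If
\[
|\tilde t_n-t_n|\le\eta\qquad\text{whenever }|t_n-t|\le W,
\]
then
\begin{align}
|\tilde X(t)-X(t)|&\le C\,(1+w(t)),\label{eq:crude}\\
|\tilde X(t)-X(t)|&\le C\,\Lambda(t)\,e^{Cw(t)}\left(\eta\int_{-W}^{W}e^{Cw(t+s)-|s|}\,ds+e^{-cW^2}\right).\label{eq:main}
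\end{align}
\end{theorem}

From now on, write $V=\tilde X-X$ and $\varepsilon=\tilde F-F=V*g$. By Fubini's theorem,
\begin{equation}
\varepsilon(s)=V(0)+\int\big[\sigma(s-\tau)-\mathbf 1_{\tau\le0}\big]\,dV(\tau).
\label{eq:id}
\end{equation}
The first lemma bounds $V(0)$ in terms of finitely many values of $\varepsilon$.

\begin{lemma}
\label{lem:step}
Let $(\tau_\ell)_{\ell\in J}$ be finitely many nonzero reals, let $p\ge1$ be an integer, and let $s_1<\dots<s_m$ with $m=2|J|+2p$. Let $q$ be a positive multiple of
\begin{equation}
\prod_{\ell\in J}\sinh^2\frac{\tau-\tau_\ell}{2}\Big/\prod_{i=1}^m\cosh\frac{\tau-s_i}{2}.
\label{eq:q}
\end{equation}
Then $q(\tau)=\sum_i r_i\sigma(s_i-\tau)$ for real numbers $r_i$, and all admissible $X,\tilde X$ satisfy
\[
|V(0)|\le\frac2{q(0)}\left(\sum_{i=1}^m|r_i\,\varepsilon(s_i)|+\int q\,dX\right).
\]
\end{lemma}

\begin{proof}
Put $u=e^\tau$, $u_i=e^{s_i}$ and $v_\ell=e^{\tau_\ell}\ne1$. Then $q(\tau)=Q(u)$, where $Q$ is a positive multiple of
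\[
u^p\prod_{\ell\in J}(u-v_\ell)^2\Big/\prod_i(u+u_i).
\]
This function has simple poles and vanishes at $0$ and $\infty$. Since $\sigma(s_i-\tau)=u_i/(u+u_i)$, partial fractions give the stated expansion, with $\sum_i r_i=0$. By \eqref{eq:id},
\begin{equation}
\int q\,d\tilde X=\int q\,dX+\sum_i r_i\,\varepsilon(s_i).
\label{eq:qmass}
\end{equation}

The Laurent series $1/Q=\sum_{k\in\mathbb Z}c_ku^k$ on the unit circle has nonnegative coefficients. Indeed, this holds for $u^{-p}$, for each $u+u_i$, and for each $(u-v_\ell)^{-2}$, whether $v_\ell<1$ or $v_\ell>1$. Split the series as
\[
1/Q=S_-+S_+,\qquad S_-=\sum_{k<0}c_ku^k,\qquad S_+=\sum_{k\ge0}c_ku^k .
\]
Both parts are rational. As $\sum_k c_k=1/q(0)$, we have $|S_-|\le1/q(0)$ on $|u|\ge1$ and $|S_+|\le1/q(0)$ on $|u|\le1$.

Consider the rational function $P=QS_-=1-QS_+$. We use the first expression on $|u|\ge1$ and the second on $|u|\le1$. They show that $P(\infty)=0$ and $P(0)=1$, and that $P$ has at most simple poles, all among the points $-u_i$. They also give
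\[
P(e^\tau)=\sum_i r_i'\,\sigma(s_i-\tau),\qquad \sum_i r_i'=1,\qquad |r_i'|\le\frac{|r_i|}{q(0)},\qquad
\big|P(e^\tau)-\mathbf 1_{\tau\le0}\big|\le\frac{q(\tau)}{q(0)} .
\]
By \eqref{eq:id}, $V(0)=\sum_i r_i'\varepsilon(s_i)-\int[P(e^\tau)-\mathbf 1_{\tau\le0}]\,dV$. Hence
\[
q(0)|V(0)|\le\sum_i|r_i\,\varepsilon(s_i)|+\int q\,dX+\int q\,d\tilde X,
\]
and \eqref{eq:qmass} completes the proof.
\end{proof}

The next lemma says that the IF-TEM always supplies suitable points $s_i$, however the pulses are arranged. It is proved in Appendix \ref{app:cert}.

\begin{lemma}
\label{lem:cert}
There is $W_0=W_0(b,\theta)$ with the following property. Let $X$ be a stream with all $a_\ell\ge2\theta$ and no delay at $0$. Suppose $W\ge W_0$ and $w(0)\le W^2$. Then there is a function $q$ as in Lemma \ref{lem:step} whose points $s_i$ are firing times of $X$ in $[-W,W]$, and which satisfies
\[
q(0)\ge\frac1{\Lambda(0)},\qquad |r_i|\le Ce^{Cw(0)+Cw(s_i)-|s_i|},\qquad \int q\,dX\le Ce^{Cw(0)-cW^2}.
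\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:det}]
By translation we may take $t=0$. We may also assume $W_0\ge3+\theta/b$. Let $|t_n|\le W$. There is a firing time $t_{n'}\in[-W,W]$ with $3\le|t_{n'}-t_n|\le3+\theta/b$. Then $|\tilde t_{n'}-\tilde t_n|\ge1$, and by \eqref{eq:w},
\[
|\tilde F(\tilde t_{n'})-\tilde F(\tilde t_n)|=|F(t_{n'})-F(t_n)|\le C(1+w(t_n)).
\]
So $\tilde F'\le C(1+w(t_n))$ at some point within distance $C$ of $t_n$. Since $|g'|\le g$, we have $|\tilde F''|\le\tilde F'$. The bound therefore holds, with a larger $C$, at all points within distance $1+\theta/b$ of $t_n$. In particular,
\begin{equation}
|\varepsilon(t_n)|=|\tilde F(t_n)-\tilde F(\tilde t_n)|\le C\eta\,(1+w(t_n)).
\label{eq:eps}
\end{equation}
Taking $|t_n|\le\theta/b$, we see that $|\varepsilon(0)|$, $F'(0)$ and $\tilde F'(0)$ are at most $C(1+w(0))$. Equation \eqref{eq:id} at $s=0$, together with $\sigma(-|\tau|)\le2g(\tau)$, gives
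\[
|V(0)|\le|\varepsilon(0)|+2F'(0)+2\tilde F'(0).
\]
This proves \eqref{eq:crude}.

If $w(0)>W^2$, then \eqref{eq:crude} implies \eqref{eq:main}, provided the constants in \eqref{eq:main} satisfy $C\ge c+1$. Otherwise, Lemmas \ref{lem:step} and \ref{lem:cert} and \eqref{eq:eps} give
\[
|V(0)|\le C\Lambda(0)e^{Cw(0)}\Big(\eta\sum_i e^{Cw(s_i)-|s_i|}+e^{-cW^2}\Big).
\]
By \eqref{eq:w}, the interval $[s-1,s+1]$ contains at most $C(1+w(s))$ firing times, and $w$ varies on it by a bounded factor. The sum is therefore at most $C\int_{-W}^We^{Cw(s)-|s|}ds$, with a larger $C$.
\end{proof}

\subsection{Two Firings per Pulse}
A pulse of amplitude $a$ adds $a/\theta$ to the firing count. The condition $a_\ell\ge2\theta$ thus asks for one firing for each degree of freedom.

\begin{theorem}
\label{thm:exact}
Fix $b,\theta>0$. A stream with all $a_\ell\ge2\theta$ is determined by its firing times among all admissible functions. Conversely, let $0<a<2\theta$. For every neighborhood of $a$, there are two periodic streams with different pulses, with all amplitudes in that neighborhood, and with the same firing times.
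\end{theorem}

\begin{proof}
Take $\eta=0$ and let $W\to\infty$ in \eqref{eq:main}. Then $\tilde X=X$ away from the delays, and hence everywhere by right-continuity.

For the converse, choose $L$ so large that $La/\theta+1<2L$. Choose $T\in(0,\theta/b]$ such that $bT+La=m\theta$ for an integer $m$. Then $m<2L$. Consider the $T$-periodic streams with delays $0<\tau_1<\dots<\tau_L<T$, with amplitudes near $a$ that sum to $La$, and with $F(0)=0$. They are parametrized by an open subset of $\mathbb R^{2L-1}$. Since $F(t+T)=F(t)+m\theta$, all firing times are determined by $(t_1,\dots,t_{m-1})$. This vector depends continuously on the parameters. By invariance of domain, the dependence cannot be injective.
\end{proof}

\section{Reconstruction Error with Quantization}
\label{sec:mse}

\subsection{The MSE Exponent of the IF-TEM}
The threshold of Theorem \ref{thm:exact} also decides whether the MSE decays exponentially in $N$.

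\begin{theorem}
\label{thm:poisson}
Consider the Poisson model with any fixed $\rho,b,\theta>0$, and let $N$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $a_-\ge2\theta$, every consistent decoder with window $W\ge C\sqrt N$ has MSE at most $2^{-N/2+C\sqrt N}$.
\item[(b)] For every $\theta$, we have $\MSEI\ge2^{-N/2-o(N)}$.
\item[(c)] If $a_-<2\theta$, then $\MSEI\ge\exp(-C\sqrt N\log N)$.
\end{enumerate}
Consequently,
\[
\lim_{N\to\infty}\frac{-\log_2\MSEI}{N}=
\begin{cases}1/2,& a_-\ge2\theta,\\ 0,& a_-<2\theta.\end{cases}
\]
\end{theorem}

\begin{proof}
Parts (b) and (c) are proved in Appendices \ref{app:half} and \ref{app:sub}. For (a), we have $\Delta\le1$ for large $N$, and $W\ge C\sqrt N$ ensures that $W\ge W_0$ and $e^{-cW^2}\le\Delta$. Fix $t\in[0,1]$. By \eqref{eq:cons}, Theorem \ref{thm:det} applies almost surely with $\eta=\Delta$. It gives
\[
|V(t)|\le C\Delta\,\mathcal K(t),\qquad \mathcal K(t)=\Lambda(t)\int_{\mathbb R}e^{Cw(t)+Cw(t+s)-|s|}\,ds .
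\]
Let $0<\gamma<1/2$. Multiply the power $\gamma$ of this bound by the power $2-\gamma$ of \eqref{eq:crude}. The integral is at least $1$, so after enlarging $C$,
\begin{equation}
V(t)^2\le C\Delta^\gamma\,\Lambda(t)^\gamma\int_{\mathbb R}e^{Cw(t)+Cw(t+s)-|s|}\,ds .
\label{eq:interp}
\end{equation}
The amplitudes are at most $a_+$. Hence $\Lambda(t)^\gamma e^{Cw(t)+Cw(t+s)}\le\prod_\ell f_s(\tau_\ell-t)$, where
\[
f_s(\tau)=\coth^{2\gamma}(|\tau|/2)\,\exp\big(Ce^{-|\tau|/2}+Ce^{-|\tau-s|/2}\big)\ge1 .
\]
We have
\[
f_s(\tau)-1\le C\big(\coth^{2\gamma}(|\tau|/2)-1+e^{-|\tau|/2}+e^{-|\tau-s|/2}\big).
\]
The right side has a singularity of order $|\tau|^{-2\gamma}$ and exponentially decaying tails. Campbell's formula $\EX\prod_\ell f(\tau_\ell)=\exp(\rho\int(f-1))$, valid for measurable $f\ge1$ \cite{King}, now gives
\begin{equation}
\sup_{s,t}\ \EX\big[\Lambda(t)^\gamma e^{Cw(t)+Cw(t+s)}\big]\le e^{C/(1-2\gamma)}.
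\label{eq:moment}
\end{equation}
Insert this in \eqref{eq:interp} with $\gamma=1/2-N^{-1/2}$ to obtain
\begin{equation}
\EX V(t)^2\le2^{-N/2+C\sqrt N}.
\label{eq:point}
\end{equation}
Since $\hat Z(t)-Z(t)=V(t)-V(0)$, part (a) follows.
\end{proof}

The estimate \eqref{eq:moment} also gives $\sup_t\EX\mathcal K(t)^\gamma<\infty$ for all $\gamma<1/2$. When $a_-\ge2\theta$, the typical error is therefore $O(2^{-N})$. The smaller exponent of the MSE comes from rare tight clusters.

\begin{remark}[Pulse shapes]
Let $a_-\ge2\theta$, and impose \eqref{eq:cons} for all $n$. Then \eqref{eq:point} holds uniformly in $t\in\mathbb R$. If $h$ is an exponentially decaying pulse of bounded variation, the error in the waveform $h*x$ is $\int V(t-s)\,dh(s)$. By Minkowski's inequality it obeys \eqref{eq:point}, up to a factor depending on $h$. Examples are $\sech^2$ pulses encoded with no filter, and the pulses $e^{-\alpha t}\mathbf 1_{t\ge0}$, $\alpha>0$, encoded through the kernel $g'+\alpha g$. In both cases the sampler input is $x*g$.
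\end{remark}

\begin{remark}[Separate rounding of intervals]
\label{rem:open}
Let $a_-\ge2\theta$. Suppose that $\hat t_0$ is stored and that each interval is rounded separately with step $\Delta$, so that timing errors accumulate. Let $\tilde X$ be a draw from the conditional law of $X$ given this code. It has the same code and the same law as $X$, and $|\tilde t_n-t_n|\le(|n|+1)\Delta$. Take $W=C\sqrt N$. For $|t_n-t|\le W$, the timing error is at most $\eta=\Delta Y$, where $Y=1+\max_\pm|F(t\pm W)|/\theta$. For each finite $r$, the $L^r$ norms of $Y$ and $V(t)$ are $O(|t|+W)$.

On $\{\eta\le1\}$, Theorem \ref{thm:det} gives $V^2\le|V|^{2-\gamma}(C\Delta Y\mathcal K)^\gamma$. On $\{\eta>1\}$ we have $V^2\le V^2(\Delta Y)^\gamma$. H\"older's inequality yields
\[
\EX V(t)^2\le C_\gamma(|t|+W)^3\Delta^\gamma\qquad\text{for every }0<\gamma<1/2 .
\]
The upper bound $2^{-N/2+o(N)}$ therefore persists for $|t|\le2^{o(N)}$.
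\end{remark}

\subsection{Comparison with the Classical Method}
A burst of $k$ pulses in a unit interval has probability $e^{-O(k\log k)}$. When $a_-\ge2\theta$, the IF-TEM responds with at least $2k$ additional firings. An ADC of fixed rate takes no additional samples, and it can miss a change in the burst unless $N$ is of order $k^2$ or more. The next theorem shows that no division of the bit budget between rate and resolution removes this difficulty.

\begin{theorem}
\label{thm:adc}
Consider the Poisson model and the classical ADC of Section \ref{sec:prelim}, with kernel $g$ and a fixed filter $H$. There is a constant $C=C(\rho,a_\pm,H)$ such that, whenever $B\ge2$ and $RN\le B$,
\[
\MSEC\ge\exp\big(-C\sqrt B\,\log^{3/2}B\big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:adc}.
\end{proof}

Theorems \ref{thm:poisson} and \ref{thm:adc} immediately give the comparison at equal cost.

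\begin{corollary}
In the setting of Theorem \ref{thm:adc}, let $a_-\ge2\theta$. If the ADC samples at the rate $R=F_R$ and both samplers use $N$ bits per sample, then
\[
10\log_{10}\frac{\MSEC}{\MSEI}=\big(5\log_{10}2+o(1)\big)N .
\]
As $D\to0$, the IF-TEM reaches MSE $D$ with $(2+o(1))F_R\log_2(1/D)$ bits per unit time. For any choice of $R$ and $N$, the ADC needs at least
\[
c\,\frac{\log^2(1/D)}{(\log\log(1/D))^3}
\]
bits per unit time.
\end{corollary}

Theorem \ref{thm:adc} depends on the kernel. A separation in the number of samples holds against all kernels.

\begin{theorem}
\label{thm:linear}
In the Poisson model, suppose a decoder sees only the exact values of $m\ge2$ almost surely convergent sums $\sum_\ell a_\ell\varphi_i(\tau_\ell)$. Here $\varphi_1,\dots,\varphi_m$ are arbitrary real measurable functions chosen independently of the signal. Then its MSE is at least $e^{-Cm\log m}$.

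In contrast, if $a_-\ge2\theta$ and $D$ is small, the quantized IF-TEM reaches MSE $D$ with a decoder that reads $O(\sqrt{\log(1/D)})$ time stamps on average.
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix \ref{app:tools}. For the upper bound, apply Theorem \ref{thm:poisson}(a) with $N=\lceil3\log_2(1/D)\rceil$ and $W=C\sqrt N$. The expected number of time stamps in \eqref{eq:cons} is $O(F_RW)$.
\end{proof}

\section{Conclusion}
\label{sec:conc}
For positive Poisson streams seen through a $\sech^2$ kernel, an IF-TEM that fires at least twice per pulse has an MSE that is exponentially small in its bit rate. A classical ADC with the same kernel is at best root-exponentially accurate, up to logarithms. The difference arises because the IF-TEM places its samples where the pulses are.

The upper bounds use positivity, a lower bound on the amplitudes, and the specific kernel. The comparison is asymptotic, and analog noise is not modeled. Theorem \ref{thm:adc} makes no claim about ideal lowpass or sum-of-sincs kernels, filters redesigned as $B$ grows, or quantizers with feedback. Whether Theorem \ref{thm:det} has an analogue for Gaussian or causal totally positive kernels is left open.

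\appendix

\subsection{Proof of Lemma \ref{lem:cert}}
\label{app:cert}

\emph{Selection of firing times.} Put
\[
\beta=b/\theta,\qquad J=\{\ell:|\tau_\ell|\le W/2\},\qquad p=\lfloor\beta W/2\rfloor,\qquad A=p/\beta\le W/2 .
\]
We take $W_0$ large enough that $p\ge3$ and $W\ge2/\beta$. Define
\[
\Psi(s)=2\sum_{\ell\in J}\sigma(s-\tau_\ell)+\beta\int_{-\infty}^s\mathbf 1_{[-A,A]}(s')\,ds' .
\]
This function increases from $0$ to $m=2|J|+2p$. Since $a_\ell\ge2\theta$, we have $0\le\Psi'\le F'/\theta$ almost everywhere. So $\Psi$ grows by at most $1$ between consecutive firing times.

Also $2|J|\le e^{W/4}w(0)\le W^2e^{W/4}$. Hence $\Psi(-W)$ and $m-\Psi(W-1/\beta)$ are at most $W^2e^{1/\beta-W/4}$, which is less than $1/2$ for large $W_0$. There is a firing time in $[W-1/\beta,W]$.

For $1\le i\le m$, let $s_i$ be the first firing time with $\Psi(s_i)\ge i-1/2$. Then $s_i\in[-W,W]$ and $\Psi(s_i)<i+1/2$. The $s_i$ are therefore distinct, and their counting function $\nu(s)=\#\{i:s_i\le s\}$ satisfies
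\begin{equation}
|\nu(s)-\Psi(s)|\le3/2\qquad\text{for all }s .
\label{eq:disc}
\end{equation}

\emph{Size of the certificate.} Let $\phi(t)=\log\cosh(t/2)$ and
\[
U(\tau)=2\sum_{\ell\in J}\phi(\tau-\tau_\ell)-\sum_{i=1}^m\phi(\tau-s_i).
\]
Let $q$ be \eqref{eq:q} multiplied by $e^{-U(0)}$. Then
\[
0\le q(\tau)\le e^{U(\tau)-U(0)},\qquad q(0)=\prod_{\ell\in J}\tanh^2(\tau_\ell/2)\ge1/\Lambda(0).
\]
The function $\phi$ is even and convex, with $\phi''=g$, and
\begin{equation}
\phi(t)+\log2=\tfrac12(g*|\cdot|)(t)=\tfrac12|t|+\log(1+e^{-|t|}).
\label{eq:phi}
\end{equation}
It follows that $\chi:=\phi*g-\phi=g*\log(1+e^{-|\cdot|})$. In particular, $0\le\chi(t)\le Ce^{-|t|/2}$.

For fixed $\tau$, the function $s\mapsto\phi(\tau-s)-\phi(s)$ is monotone, with total variation $|\tau|$. By \eqref{eq:disc} and integration by parts, its integrals against $d\nu$ and $d\Psi$ differ by at most $\frac32|\tau|$. Therefore
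\begin{align}
U(\tau)-U(0)&\le2\sum_{\ell\in J}\big[\chi(\tau_\ell)-\chi(\tau-\tau_\ell)\big]+\tfrac32|\tau|-\Gamma_p(\tau)\nonumber\\
&\le Cw(0)+\tfrac32|\tau|-\Gamma_p(\tau),
\label{eq:U}
\end{align}
where
\[
\Gamma_p(\tau)=\beta\int_{-p/\beta}^{p/\beta}\big[\phi(\tau-s)-\phi(s)\big]ds
=\beta\int_0^{p/\beta}\big[\phi(s+\tau)+\phi(s-\tau)-2\phi(s)\big]ds .
\]
By convexity, $\Gamma_p$ is nondecreasing in $p$. By \eqref{eq:phi} and the inequality $\int_{-A}^A|\tau-s|\,ds\ge2A|\tau|$,
\[
\Gamma_p(\tau)\ge p\Big(|\tau|-\frac{p}{2\beta}\Big)-2\beta .
\]
The same bound holds with $3$ in place of $p$. Thus $\Gamma_p(\tau)\ge\Gamma_3(\tau)\ge3|\tau|-C$ for all $\tau$. For $|\tau|\ge W/2$ and large $W_0$, we also get $\Gamma_p(\tau)\ge p|\tau|/2-2\beta\ge3|\tau|+cW^2$. Substituting in \eqref{eq:U} gives
\begin{equation}
e^{U(\tau)-U(0)}\le
\begin{cases}
Ce^{Cw(0)-|\tau|},&\tau\in\mathbb R,\\
Ce^{Cw(0)-|\tau|-cW^2},&|\tau|\ge W/2 .
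\end{cases}
\label{eq:decay}
\end{equation}
Since $q$ vanishes at the delays indexed by $J$,
\[
\int q\,dX\le Ce^{Cw(0)-cW^2}\sum_\ell a_\ell e^{-|\tau_\ell|}.
\]
The sum is at most $\theta w(0)$ and is absorbed by enlarging $C$.

\emph{The coefficients.} Taking the residue of $q$ at $\tau=s_i+\pi\sqrt{-1}$, we find
\[
|r_i|=2e^{-U(0)}\frac{\prod_{\ell\in J}\cosh^2\frac{s_i-\tau_\ell}2}{\prod_{i'\ne i}\sinh\frac{|s_i-s_{i'}|}2}
=2e^{U(s_i)-U(0)}\prod_{i'\ne i}\coth\frac{|s_i-s_{i'}|}2 .
\]
The function $\log\coth(|s|/2)$ is positive and decreasing in $|s|$. Each firing interval has mass $1$ under $dF/\theta$. Compare every firing time $t_n\ne s_i$ with the adjacent firing interval on the side of $s_i$. With \eqref{eq:w}, this gives
\[
\sum_{t_n\ne s_i}\log\coth\frac{|t_n-s_i|}2
\le\int_{\mathbb R}\big(\beta+e^{|s|/2}w(s_i)\big)\log\coth\frac{|s|}2\,ds\le C(1+w(s_i)).
\]
Together with \eqref{eq:decay}, this is the required bound on $r_i$. \qed

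\subsection{Tools for the Lower Bounds, and Proof of Theorem \ref{thm:linear}}
\label{app:tools}
By conditioning, we may fix any randomness of the sampler or decoder that is independent of the signal, other than the integrator state. We use the following form of the standard two-point argument.

\begin{lemma}
\label{lem:two}
Let $\mathcal G$ be an event and $\Theta$ a bimeasurable injection of $\mathcal G$ into the sample space. Suppose that $\PR(\Theta\mathcal A)\ge c_0\PR(\mathcal A)$ for all events $\mathcal A\subset\mathcal G$, where $0<c_0\le1$. Suppose that, for every $\omega\in\mathcal G$, the outcomes $\omega$ and $\Theta\omega$ produce the same data and $\|Z_\omega-Z_{\Theta\omega}\|^2_{L^2[0,1]}\ge D_0$. Then every decoder has MSE at least $c_0D_0\PR(\mathcal G)/4$.
\end{lemma}
\begin{proof}
The decoder returns the same estimate at $\omega$ and $\Theta\omega$, so the two squared errors sum to at least $D_0/2$. The integral of this sum over $\mathcal G$ is at most $2\,\mathrm{MSE}/c_0$.
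\end{proof}

For $0<\lambda\le1$, divide $[0,\lambda]$ into $2k+1$ equal intervals, and let $I_1,\dots,I_k$ be the even-numbered ones. Let $\mathcal B(k,\lambda)$ be the event that each $I_j$ contains exactly one pulse, denoted $(a_j,\tau_j)$, and that the rest of $[0,\lambda]$ contains none. Then
\begin{equation}
\PR(\mathcal B(k,\lambda))=e^{-\rho\lambda}\Big(\frac{\rho\lambda}{2k+1}\Big)^k .
\label{eq:burst}
\end{equation}
Given this event, the $a_j$ and $\tau_j$ are independent and uniform, and the pulses outside $[0,\lambda]$ form an independent Poisson stream. Let $\mathcal E(k,\lambda)\subset\mathcal B(k,\lambda)$ be the event that, in addition, all $a_j$ lie in the middle third of $[a_-,a_+]$.

\begin{lemma}
\label{lem:amp}
Let $v\in\mathbb R^k$ be a measurable function of $(\tau_1,\dots,\tau_k)$ with $\|v\|_\infty=(a_+-a_-)/3$. Suppose that, given $\mathcal E(k,\lambda)$, replacing each $a_j$ by $a_j+v_j$ leaves the data unchanged with probability at least $1/2$. Then every decoder has MSE at least $(c\lambda/k)^{k+1}$.
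\end{lemma}
\begin{proof}
The replacement is injective and preserves measure. The change in $Z$ has a jump of size $\|v\|_\infty$ at some $\tau_j$. It is constant on an interval of length $\lambda/(2k+1)$ on each side of that point. Its squared norm is thus at least $c\lambda/k$. Apply Lemma \ref{lem:two} and \eqref{eq:burst}.
\end{proof}

For the lower bound in Theorem \ref{thm:linear}, take $k=m+1$ and $\lambda=1$. The $m$ equations $\sum_jv_j\varphi_i(\tau_j)=0$ have a nonzero solution, which can be chosen measurably by Gaussian elimination and then normalized. Lemma \ref{lem:amp} gives the result. \qed

\subsection{Proof of Theorem \ref{thm:poisson}(b)}
\label{app:half}
Given the pulses, each $F(l\Delta)$ is uniform modulo $\theta$. Hence, for numbers $\epsilon_l\ge0$ that depend only on the pulses and any set of indices $l$,
\begin{equation}
\PR\big(\operatorname{dist}(F(l\Delta),\theta\mathbb Z)\le\epsilon_l\text{ for some }l\ \big|\ \text{pulses}\big)\le\frac2\theta\sum_l\epsilon_l .
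\label{eq:phase}
\end{equation}

Fix $k\ge1$. Consider the domain $a_-<a_j<a_+$, $0<u_1<\dots<u_k<1$. The map sending $(a_j,u_j)_j$ to the moments $\sum_ja_ju_j^i$, $0\le i\le2k-1$, has Jacobian $\pm\prod_ja_j\prod_{i<j}(u_j-u_i)^4\ne0$. By the inverse function theorem, there are a nonempty open set $O$ and a diffeomorphism of $O$ into the domain with the following properties. Its Jacobian is bounded below, it preserves the moments of orders $0,\dots,2k-2$, and it increases the moment of order $2k-1$ by a fixed positive amount.

Let $\lambda\le1$. Consider the event that $[0,\lambda]$ contains exactly $k$ pulses and that $(a_j,\tau_j/\lambda)_j\in O$. It has probability at least $c_k\lambda^k$. On this event, apply the diffeomorphism to the rescaled pulses. This changes $X$ by a function $V$ supported in $(0,\lambda)$. It rotates the integrator state modulo $\theta$ by an amount that depends only on the pulses, and so preserves its uniform law.

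The change in the last moment gives $|\int_0^1u^{2k-2}V(\lambda u)\,du|\ge c_k$. Hence $\int_0^1V^2\ge c_k\lambda$. The other moments are unchanged, so Taylor's theorem gives
\[
|\varepsilon(t)|=\Big|\int\sigma(t-\tau)\,dV(\tau)\Big|\le C_k\lambda^{2k-1}e^{-|t|}.
\]
Take $\lambda=c_k\Delta^{1/(2k-1)}$ with $c_k$ small. By \eqref{eq:phase}, the code \eqref{eq:code} is then unchanged with conditional probability at least $1/2$. Lemma \ref{lem:two} gives
\[
\MSEI\ge c_k\Delta^{(k+1)/(2k-1)} .
\]
Since $k$ is arbitrary and the exponent tends to $1/2$, part (b) follows. \qed

\subsection{Proof of Theorem \ref{thm:poisson}(c)}
\label{app:sub}
We deform a burst of small pulses while keeping all nearby firing times fixed.

Choose $a'$ with $a_-<a'<\min(a_+,2\theta)$. Let $K=\lceil\sqrt N\rceil$ and $k=C_1K$, where the integer $C_1$ is fixed below. On $\mathcal B(k,1)$, write
\[
F(t)=F_0(t)+\sum_{j=1}^ka_j\sigma(t-\tau_j).
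\]
Subtracting a multiple of $\theta$ only relabels the firings, so we may assume $F_0(0)\in[0,\theta)$. Then $F_0$ is independent of $\xi=(a_j,\tau_j)_j$, because the integrator state is uniform. Let $\mathcal Q=\prod_j([a_-,a']\times I_j)$, and let $\mathcal Q_0$ be the box formed by the middle thirds of its sides.

Given $\mathcal B(k,1)$ and $\xi\in\mathcal Q_0$, each of the following holds with probability at least $3/4$ when $N$ is large:
\begin{enumerate}
\item[(i)] $F_0(K+1)-F_0(-K)\le C_2K$, where $C_2$ does not depend on $C_1$;
\item[(ii)] $\operatorname{dist}(F(l\Delta),\theta\mathbb Z)>2ka'e^{-Kr}$ for every point $l\Delta$ at distance $r\ge K$ from $[0,1]$.
\end{enumerate}
The first claim is Markov's inequality. The second follows from \eqref{eq:phase}, since $Cke^{-K^2}/\Delta\to0$. Let $\mathcal G$ be the event that $\mathcal B(k,1)$, $\xi\in\mathcal Q_0$, (i) and (ii) all hold. By \eqref{eq:burst}, $\PR(\mathcal G)\ge e^{-Ck\log k}$.

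\emph{The deformation.} Fix $F_0$ satisfying (i), and set
\[
\mathcal N=\{n:F_0(-K)-\theta\le n\theta\le F_0(K+1)+ka'+\theta\}.
\]
For every $\xi\in\mathcal Q$, the consecutive firing times $t_n(\xi)$, $n\in\mathcal N$, extend beyond both ends of $[-K,K+1]$. Moreover, $|\mathcal N|\le(C_2K+ka')/\theta+3$. Because $a'<2\theta$, we can fix $C_1$ so that $|\mathcal N|+2K\le2k$.

As a rational function of $u=e^t$,
\[
f(t)=u^K\prod_{n\in\mathcal N}(u-e^{t_n})\Big/\prod_{j=1}^k(u+e^{\tau_j})^2
\]
vanishes to order at least $K$ at $0$ and at $\infty$. Its partial fraction expansion is
\[
f(t)=\pm\sum_j\mu_j\big[g(t-\tau_j)-M_j\sigma(t-\tau_j)\big],
\]
where
\[
\mu_j=e^{(K-2)\tau_j}\frac{\prod_{n\in\mathcal N}(e^{\tau_j}+e^{t_n})}{\prod_{i\ne j}(e^{\tau_i}-e^{\tau_j})^2}>0,\qquad
M_j=K-1+\sum_{n\in\mathcal N}\sigma(\tau_j-t_n)-\sum_{i\ne j}\frac2{1-e^{\tau_i-\tau_j}} .
\]
Put $\bar\mu_j=\mu_j/\sum_i\mu_i$, and consider the flow on $\mathcal Q$ defined by
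\[
\dot\tau_j=\bar\mu_j/a_j,\qquad\dot a_j=\bar\mu_jM_j .
\]
Along the flow, $\dot F$ is a scalar multiple of $f$. Since $f(t_n)=0$, the times $t_n$, $n\in\mathcal N$, do not move.

Also $\dot F(t)=O(e^{-K|t|})$ as $t\to\pm\infty$. Expanding $\sigma$ in geometric series shows that the sums $\sum_ja_je^{i\tau_j}$, for integers $i$ with $|i|<K$, are conserved. Bounding the remainders of those series, we see that $F$ changes by at most $2ka'e^{-Kr}$ at distance $r$ from $[0,1]$. On $\mathcal G$, the code \eqref{eq:code} is therefore unchanged for as long as $\xi$ remains in $\mathcal Q$.

\emph{Size of the deformation.} Since $F'\ge b$, all first partial derivatives of $t_n(\xi)$ are $O(1)$. The delays are at least $1/(2k+1)$ apart. Thus $M_j$ and the first partial derivatives of $\log\mu_j$ are $O(k^2)$, and those of $M_j$ are $O(k^3)$. The components of the vector field are then $O(k^2)$, and its divergence is $O(k^4)$.

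Let $\Theta$ be the flow for time $k^{-5}$, with $F_0$ held fixed. For large $k$ it maps $\mathcal Q_0$ injectively into $\mathcal Q$, with Jacobian at least $1/2$. Since $\sum_j\dot\tau_j\ge1/a'$, some delay moves by at least $ck^{-6}$. At the old position of that delay, the change in $Z$ has a jump of size at least $a_-$. It is constant on an interval of length $ck^{-6}$ on each side. Its squared norm is thus at least $ck^{-6}$. Lemma \ref{lem:two} gives $\MSEI\ge e^{-Ck\log k}$, which is part (c). \qed

\subsection{Proof of Theorem \ref{thm:adc}}
\label{app:adc}
The filter acts as
\[
(Hy)(t)=d_0\,y(t)+\int_{-\infty}^t\psi(t-s)y(s)\,ds .
\]
Here $\psi$ is an exponential polynomial that decays as $t\to+\infty$ and satisfies $|\psi(t)|\le Ce^{C|t|}$ on $\mathbb R$. Its translates span a space of finite dimension $d$. Put
\[
K=\lceil C_0\sqrt{B\log B}\,\rceil,\qquad k=4K+d+3,\qquad\lambda=1/B,
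\]
where $C_0$ is large. The other constants below do not depend on $C_0$ until the last step. Note that $R\le B$. We shall apply Lemma \ref{lem:amp}.

\emph{A perturbation that the samples barely see.} Given $\tau_j\in I_j$, let $f(t)=\sum_jv_jg(t-\tau_j)$. Impose the following linear conditions on $v$, in turn:
\begin{enumerate}
\item[(i)] $\sum_jv_je^{l\tau_j}=0$ for $l=\pm1,\dots,\pm K$;
\item[(ii)] $\int_{\mathbb R}\psi(t-s)f(s)\,ds=0$ for all $t$;
\item[(iii)] $Hf$ vanishes at every sampling point within distance $K/R$ of $[0,\lambda]$.
\end{enumerate}
For $t\ne0$ we have $g(t)=\sum_{l\ge1}(-1)^{l-1}le^{-l|t|}$. With $\varsigma=e^{-|t|}$, the remainder after $K$ terms has modulus
\[
\varsigma^{K+1}\,\frac{K+1+K\varsigma}{(1+\varsigma)^2}\le(K+1)\varsigma^K .
\]
So (i) implies $|f(t)|\le k^2\|v\|_\infty e^{-Kr}$ at distance $r$ from $[0,\lambda]$. For large $C_0$ the integrals in (ii) therefore converge, and (ii) amounts to $d$ conditions. Since $\lambda\le1/R$, (iii) amounts to at most $2K+2$ conditions.

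There are fewer than $k$ conditions in all. We can thus choose a solution, measurably in the delays, with $\|v\|_\infty=(a_+-a_-)/3$. It satisfies
\begin{equation}
|(Hf)(t)|\le Ck^2e^{-Kr}\qquad\text{at distance $r>0$ from }[0,\lambda].
\label{eq:tail}
\end{equation}
For $t<0$ this follows from causality. For $t>\lambda$ it follows from (ii), which gives $(Hf)(t)=d_0f(t)-\int_t^\infty\psi(t-s)f(s)\,ds$.

\emph{Samples are rarely close to thresholds.} The filter output is $z(t)=\sum_\ell a_\ell\varphi(t-\tau_\ell)$, where $\varphi=Hg$. For $t<0$,
\[
\varphi(t)=\sum_{l\ge1}(-1)^{l-1}lH(l)e^{lt},
\]
where $H(l)$ is the value of the transfer function. Let $l_0$ be the first positive integer with $H(l_0)\ne0$. Then $|\varphi(t)|\ge ce^{l_0t}$ for $t\le-C$. For $0<\epsilon<1$, the set $\{|\varphi|\ge\sqrt\epsilon\}$ thus has length at least $(2l_0)^{-1}\log(1/\epsilon)-C$.

Fix $t$. Except with probability $C\epsilon^{\rho/(2l_0)}$, some pulse outside $[0,\lambda]$ has $|\varphi(t-\tau_\ell)|\ge\sqrt\epsilon$. Select one such pulse using only the delays, and condition on everything except its uniform amplitude. With $\alpha=\min\{1/2,\rho/(2l_0)\}$, we obtain
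\begin{equation}
\sup_{t,\zeta\in\mathbb R}\PR\big(|z(t)-\zeta|\le\epsilon\ \big|\ \mathcal E(k,\lambda)\big)\le C\epsilon^\alpha\qquad\text{for all }\epsilon>0 .
\label{eq:anti}
\end{equation}

\emph{Conclusion of the proof.} The perturbation does not change the samples in (iii). On each side of $[0,\lambda]$, the remaining samples lie at distances at least $(K+i)/R$, $i=0,1,\dots$. Each has fewer than $2^N$ thresholds. By \eqref{eq:tail} and \eqref{eq:anti}, the conditional probability that any quantized value changes is at most
\[
C\,2^N\sum_{i\ge0}\big(k^2e^{-K(K+i)/R}\big)^\alpha
\le C\,2^Nk(1+R)\,e^{-\alpha K^2/R}
\le C\,C_0\,B^{\,N+2-\alpha C_0^2N}.
\]
In the last step we used $2\le B$, $k\le CC_0B$ and $K^2/R\ge C_0^2N\log B$. For a sufficiently large $C_0$, the right side is at most $1/2$ for all $B\ge2$ and $N\ge1$. Lemma \ref{lem:amp} now gives
\[
\MSEC\ge\Big(\frac{c}{Bk}\Big)^{k+1}\ge\exp\big(-C\sqrt B\log^{3/2}B\big),
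\]
as claimed. \qed

\end{document}
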